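# Learning Kernels for Normalized Cuts from Additive Statistics: Exact Asymptotic Approximation Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a combination of $d$ kernels for a Normalized Cuts (NCuts) type criterion leads to a sum of linear ratios over the simplex. Mukherjee, Singh, Peng and Hinrichs remove the dependence on the training set size by accumulating the data into a $d\times d$ matrix. We determine how good such a method can be. We allow any fixed list of $m$ statistics summed over a weighted training set, followed by any decoder, and assume that the coefficients of each denominator lie in $[1,R]$. For fixed $R>1$ and $k\ge1$, if $\binom{d+k-1}{k}\le m=o(d^{k+1})$, then the best worst-case approximation ratio tends to
$$C_k(R)=\coth^2\!\big(k\operatorname{artanh}R^{-1/2}\big)$$
as $d\to\infty$. This holds for both minimization and maximization. For a $d\times d$ summary the answer is the Kantorovich constant $(R+1)^2/(4R)$, and an explicit standard quadratic program attains it. The original minimization model has no finite ratio for any $R>1$. The lower bound is specific to fixed additive summaries: we show that random subsampling escapes it.

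## 1. Introduction

The quality of a Normalized Cuts partition [1] depends on the affinity matrix supplied to the algorithm. When correctly partitioned examples are available, this matrix can be learned as a combination of $d$ basis kernels. Mukherjee, Singh, Peng and Hinrichs [2] express the task as a sum of linear ratios in the kernel weights. They replace the sum by a standard quadratic program (StQP), which they relax to a semidefinite program (SDP). The training data enter only through $O(d^2)$ running sums, so the final problem has the same size for ten examples as for ten thousand.

The guarantees in [2] compare the SDP with the StQP. They do not address the information lost earlier, when the training set is reduced to running sums. Would a different $d\times d$ matrix give better weights? Would it help to keep $d^{2.9}$ sums, to use nonpolynomial features of the examples, or to spend unlimited time on decoding?

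We answer these questions for large $d$, in terms of the factor $R$ by which the coefficients of one denominator may differ. The best ratio is a step function of the exponent of the summary size. It improves at $d^2,d^3,\dots$ and is asymptotically constant in between. The main **contributions** are:

- **i.** We prove that, for fixed $R$ and $k$, no fixed list of $o(d^{k+1})$ additive statistics gives a ratio better than $C_k(R)-o(1)$ on all weighted training sets. The statistics and the decoder are arbitrary. The bound persists for positive semidefinite (PSD) kernels and, if the statistics are rational-valued, for unweighted training sets.
- **ii.** We attain $C_k(R)$ with $\binom{d+k-1}{k}$ statistics. Consequently, for every fixed target ratio $1<C<R$, the least number of additive statistics is $\Theta(d^k)$, with $k$ in closed form.
- **iii.** We identify an StQP that is asymptotically optimal among additive summaries of size $o(d^3)$. We also give a two-kernel instance on which the SDP of [2] is exact but its output has infinite ratio.

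### 1.1. Related Work

Kernels for spectral clustering can be learned by iterative methods that revisit the data [3]. For sums of linear ratios, see the survey [4]. Fully polynomial approximation schemes are known for a fixed number of ratios [5, 6]. These algorithms have access to every ratio, whereas our concern is what survives summarization.

Learning from a fixed vector of empirical moments is the subject of compressive statistical learning [7]. Huggins, Adams and Broderick [8] obtain such moments by approximating the loss with Chebyshev polynomials, and Jayakumar et al. [9] use polynomial approximation to learn Ising models from limited statistics. Our upper bound applies the same idea, using the residual polynomial of Chebyshev iteration [10]. The grid search that makes it efficient follows [11, 12].

The main new result is the lower bound, which builds on three known ideas. Pairs of distributions with matching moments are standard in minimax estimation [13, 14]. Hiding a few relevant coordinates among many, to turn a degree bound into a dimension bound, is the principle of Sherstov's pattern matrix method [15]. Null space arguments are standard for deterministic linear sketches [16].

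Approximate-rank bounds such as those in [15] concern approximating all values of a function. A learner needs only one good weight vector, and it may hedge by mixing candidates. Our construction makes hedging useless and preserves the exact constant. We know of no earlier lower bound on the size of additive summaries for this problem.

## 2. Problem Statement

A training example consists of symmetric, entrywise nonnegative kernels $\kappa^{(1)},\dots,\kappa^{(d)}$ on a vertex set with a known partition $V_1\cup V_2$. Its cut values and within-cluster similarities are
$$u_l=\sum_{p\in V_1,\,q\in V_2}\kappa^{(l)}_{pq},\qquad v_l=\sum_{t=1}^2\sum_{p,q\in V_t}\kappa^{(l)}_{pq}.$$
The kernel weights lie in $\Delta=\{\alpha\in\mathbb R^d_+:\sum_l\alpha_l=1\}$. Two problems are stated in [2]: minimizing the sum of $u^T\alpha/v^T\alpha$ over the examples, and maximizing the sum of $v^T\alpha/u^T\alpha$ (in the two-class case).

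Every pair $u,v\ge0$ occurs already on two vertices, with
$$\kappa^{(l)}=\begin{pmatrix}v_l/2&u_l\\u_l&v_l/2\end{pmatrix}.\tag{1}$$
These kernels are PSD exactly when $v\ge2u$. As in [2], we do not require this.

### 2.1. Ratio optimization from summaries

To treat both problems together, write $a$ for the numerator vector and $b$ for the denominator vector. We assume that the entries of each $b$ are positive and differ by a factor of at most $R$, where $R>1$ is known. Rescaling an example does not change its ratio, so we take
$$x=(a,b)\in\mathcal X=\mathbb R_+^d\times[1,R]^d.$$
A *training set* is a finitely supported weight function $w:\mathcal X\to\mathbb R_+$. It is *unweighted* if the weights are integers, that is, multiplicities. Its objective is
$$F_w(\alpha)=\sum_{x=(a,b)}w(x)\,\frac{a^T\alpha}{b^T\alpha}.\tag{2}$$
The *ratio* of $\alpha$ is $F_w(\alpha)/\min_\Delta F_w$ for minimization and $\max_\Delta F_w/F_w(\alpha)$ for maximization, with $0/0=1$.

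**Objective.** An *additive learner of size $m$* consists of a map $\phi:\mathcal X\to\mathbb R^m$, fixed before the data are seen, and a decoder. The decoder receives only the summary $\sum_xw(x)\phi(x)$ and returns a point of $\Delta$. We impose no continuity or running time condition on either part. The decoder may be randomized, in which case we use its expected ratio. The ratio of the learner is the supremum over all training sets, and we want to make it as small as possible for a given size.

## 3. Polynomial Surrogates & a Matching Lower Bound

Let $T_k$ be the Chebyshev polynomial of degree $k\ge1$, and put $T=T_k\big(\frac{R+1}{R-1}\big)>1$. Define $q$ by
$$t\,q(t)=1-\frac1T\,T_k\!\Big(\frac{R+1-2t}{R-1}\Big).\tag{3}$$
The right side vanishes at $t=0$, so $q$ is a polynomial of degree $k-1$. Since $|T_k|\le1$ on $[-1,1]$,
$$1-1/T\le t\,q(t)\le1+1/T\qquad(1\le t\le R).\tag{4}$$
With $y=\operatorname{artanh}R^{-1/2}$ we have $\frac{R+1}{R-1}=\cosh2y$. Hence $T=\cosh2ky$ and
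$$\frac{T+1}{T-1}=\coth^2(ky)=C_k(R).\tag{5}$$

### Algorithm

**Step 1.** For each example, expand $(a^T\alpha)\,q(b^T\alpha)$ as a polynomial in $\alpha$. Make it homogeneous of degree $k$ by multiplying its terms by powers of $\sum_l\alpha_l$.

**Step 2.** Accumulate the $\binom{d+k-1}{k}$ coefficients. On $\Delta$ they represent
$$P_w(\alpha)=\sum_xw(x)\,(a^T\alpha)\,q(b^T\alpha).$$

**Step 3.** Return a minimizer (respectively, maximizer) of $P_w$ on $\Delta$.

For $k=2$, $q(t)$ is a positive multiple of $R+1-t$. Step 3 is then the StQP whose matrix is the symmetric part of
$$\sum_xw(x)\;a\,\big((R+1)\mathbf 1-b\big)^T.\tag{6}$$

The following estimate is used in both the upper and the lower bound.

**Lemma 1.** *Let $s\ge R$ be an integer and fix $X_1\in[1,R]$. Let $X_2,\dots,X_s$ be independent with values in $[1,R]$ and mean $t$, and put $Y=\frac1s\sum_pX_p$. Then*
$$1-R/s\le t\,\mathbb E[1/Y]\le1+3R/s.$$

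**Proof.** We use the identity
$$\frac tY=1-\frac{Y-t}{t}+\frac{(Y-t)^2}{tY}.$$
The middle term has expectation at most $R/s$ in absolute value. Since $\operatorname{Var}X_p\le Rt$, we have $\mathbb E(Y-t)^2\le R^2/s^2+Rt/s$. As $t,Y\ge1$, the last term has expectation in $[0,2R/s]$. ∎

**Theorem 1.** *For minimization and for maximization, the algorithm is an additive learner of size $\binom{d+k-1}{k}$ with ratio at most $C_k(R)$. If $s\ge2R$ is an integer and Step 3 searches only the at most $d^s$ points of $\Delta_s=\Delta\cap\frac1s\mathbb Z^d$, the ratio is at most $(1+3R/s)\,C_k(R)$.*

**Proof.** By (4), $(1-1/T)F_w\le P_w\le(1+1/T)F_w$ on $\Delta$. By (5), an optimizer of $P_w$ on $\Delta$ or on $\Delta_s$ is within a factor $C_k(R)$ of the optimum of $F_w$ on the same set.

It remains to compare the two sets. Given $\alpha\in\Delta$, draw indices $l_1,\dots,l_s$ independently with law $\alpha$, and let $\hat\alpha=\frac1s\sum_pe_{l_p}\in\Delta_s$. By symmetry,
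$$\mathbb E\,\frac{a^T\hat\alpha}{b^T\hat\alpha}=\sum_l\alpha_la_l\;\mathbb E\Big[\frac1{b^T\hat\alpha}\;\Big|\;l_1=l\Big].$$
Lemma 1 with $t=b^T\alpha$ gives
$$(1-R/s)F_w(\alpha)\le\mathbb EF_w(\hat\alpha)\le(1+3R/s)F_w(\alpha).\tag{7}$$
Take $\alpha$ optimal. Since $(1-R/s)^{-1}\le1+2R/s$, the grid loses a factor of at most $1+3R/s$ in either problem. ∎

Thus, for fixed $R$, $k$ and $\varepsilon>0$, ratio $C_k(R)+\varepsilon$ is reached with a number of decoding operations that is polynomial in $d$ and independent of the training set size. Our main result shows that almost $d$ times as many statistics give asymptotically nothing more.

**Theorem 2.** *Let $R>1$, and let $k\ge1$ and $s>7R$ be integers. Suppose that*
$$1\le m\le\Big(\frac{d}{6s^6}\Big)^{k+1}.\tag{8}$$
*For minimization and for maximization, and for every $\phi:\mathcal X\to\mathbb R^m$, there are $s$ training sets with the same summary on which every $\alpha\in\Delta$ has average ratio greater than*
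$$(1-7R/s)\,C_k(R).$$
*In particular, every additive learner of size $m$ has at least this ratio.*

**Proof.** We construct $s$ disjoint blocks of kernels. In the $j$th training set, block $j$ is good and the other blocks are worse by a factor of about $C_k(R)$. The blocks are placed where $\phi$ can barely distinguish good from bad. A small correction then makes the summaries exactly equal.

**(a) Two distributions with matching moments.** Let $1=t_0<t_1<\dots<t_k=R$ be the points at which $T_k\big(\frac{R+1-2t_p}{R-1}\big)=(-1)^p$. Put $\omega_p=\prod_{p'\ne p}|t_p-t_{p'}|^{-1}$. A polynomial $f$ of degree less than $k$ has vanishing $k$th divided difference, so
$$\sum_p(-1)^p\omega_pf(t_p)=0.$$
Taking $f=1$ shows that the even and the odd indices carry equal total weight. Normalize these two parts to probability distributions $\pi^+$ and $\pi^-$, respectively. Their moments agree through degree $k-1$.

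Put $g^\pm=\mathbb E_{\pi^\pm}[1/t]\in[1/R,1]$. By (3), $q(t)=(1\mp1/T)/t$ on the support of $\pi^\pm$. Since $q$ has the same mean under both distributions,
$$g^+/g^-=C_k(R).\tag{9}$$

**(b) The examples.** Set $c=1$ for minimization and $c=R$ for maximization. For $(i,z)\in\Omega=[d]\times\{1,R\}^d$, let $b(i,z)$ be $z$ with its $i$th entry replaced by $c$. We use only the examples
$$x(i,z)=(e_i,\;b(i,z)).$$
A nonnegative function on $\Omega$ defines a training set, with the weights of coinciding examples added.

Let $\nu$ be the product distribution on $\{1,R\}^d$ in which each coordinate differs from $c$ with probability $\tau=s^{-2}$. For $A\subseteq[d]$, define $\nu_A^\pm$ as follows. Draw $t\sim\pi^\pm$, and then draw the coordinates in $A$ independently from $\{1,R\}$ with mean $t$. Draw the other coordinates independently as under $\nu$.

A *block* is a set $S\subseteq[d]$ of size $s$. If $x(i,z)$ has weight $\nu^\pm_{S\setminus i}(z)$ for each $i\in S$, the block contributes
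$$F_S^\pm(\alpha)=\sum_{i\in S}\alpha_i\;\mathbb E_{z\sim\nu^\pm_{S\setminus i}}\frac1{b(i,z)^T\alpha}$$
to the objective. At the uniform vector $\alpha^S$ on $S$, Lemma 1 gives
$$(1-R/s)\,g^\pm\le F_S^\pm(\alpha^S)\le(1+3R/s)\,g^\pm.\tag{10}$$

Write $\alpha(S)=\sum_{i\in S}\alpha_i$. We claim that for every $\alpha\in\Delta$,
$$\begin{aligned}F_S^\pm(\alpha)&\ge\alpha(S)\,(g^\pm-1/s)&&\text{if }c=1,\\F_S^\pm(\alpha)&\le\alpha(S)\,(g^\pm+1/s)&&\text{if }c=R.\end{aligned}\tag{11}$$
These inequalities prevent a learner from gaining by mixing blocks.

To prove them, replace all coordinates of $b(i,z)$ outside $S$ by $c$. The expected absolute change in the denominator is at most $(R-1)\tau\le1/s$. The same bound holds for its reciprocal, because denominators are at least 1. It therefore suffices to compare the modified sum, conditional on $t$, with $\alpha(S)/t$.

If $c=1$, each modified denominator has mean at most $t$. By Jensen's inequality its reciprocal has mean at least $1/t$, as required.

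If $c=R$, assume $\alpha(S)>0$ and put $\beta=\alpha|_S/\alpha(S)$. Let $\zeta\in\{1,R\}^S$ have independent coordinates of mean $t$, and let $\zeta^{(i)}$ be $\zeta$ with its $i$th entry replaced by $R$. Since $\zeta^{(i)}\ge\zeta$ and $\zeta^{(i)}$ is independent of $\zeta_i$,
$$1=\sum_{i\in S}\beta_i\,\mathbb E\frac{\zeta_i}{\beta^T\zeta}\ \ge\ \sum_{i\in S}\beta_i\,\mathbb E\frac{\zeta_i}{\beta^T\zeta^{(i)}}=t\sum_{i\in S}\beta_i\,\mathbb E\frac1{\beta^T\zeta^{(i)}}.$$
The $i$th modified denominator has the law of $\alpha(S)\beta^T\zeta^{(i)}+(1-\alpha(S))R$, which is at least $\beta^T\zeta^{(i)}$. Hence the modified sum is at most $\alpha(S)/t$. This proves (11).

**(c) Hiding the blocks.** Equip the real functions on $\Omega$ with the inner product
$$\langle f,h\rangle=\sum_{i=1}^d\mathbb E_{z\sim\nu}\,f(i,z)h(i,z).$$
Let $W$ be the span of the $m$ coordinates of $(i,z)\mapsto\phi(x(i,z))$, and let $\Pi$ be the orthogonal projection onto $W$. If $f\perp W$, then the signed weights $f(i,z)\nu(z)$ have summary zero.

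Put
$$\chi_l(z)=\frac{\mathbf 1[z_l\ne c]-\tau}{\sqrt{\tau(1-\tau)}},\qquad\psi_{i,B}(i',z)=\mathbf 1[i'=i]\prod_{l\in B}\chi_l(z).$$
The functions $\psi_{i,B}$, for $i\in[d]$ and $B\subseteq[d]$, form an orthonormal basis. For a block $S$, define
$$h_S(i,z)=\mathbf 1[i\in S]\;\frac{\nu^+_{S\setminus i}(z)-\nu^-_{S\setminus i}(z)}{\nu(z)}.$$
Let $\xi(t)$ be the mean of $\chi_l$ when $z_l$ has mean $t$. It is affine in $t$, and $|\xi(t)|\le s$ on $[1,R]$. Conditional independence gives
$$h_S=\sum_{i\in S}\sum_{B\subseteq S\setminus i}\gamma_{|B|}\,\psi_{i,B},\qquad\gamma_r=\mathbb E_{\pi^+}\xi^r-\mathbb E_{\pi^-}\xi^r.\tag{12}$$
By (a), $\gamma_r=0$ for $r<k$. For all $r$ we have $|\gamma_r|\le2s^r$.

Let $n=\lfloor d/s^2\rfloor$. Condition (8) implies $d\ge6s^6$, so $s^3/n\le2s^5/d\le1/2$. Take disjoint sets $G_1,\dots,G_s\subseteq[d]$ of size $n$. Form $S$ by choosing $i_p\in G_p$ uniformly and independently for each $p$.

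Fix a unit vector $f$. For $p\in[s]$ and $I\subseteq[s]\setminus p$, put
$$Y_{p,I}=\langle f,\psi_{i_p,\{i_{p'}:\,p'\in I\}}\rangle.$$
The basis vector here is uniform over $n^{|I|+1}$ possibilities, and different pairs $(p,I)$ use disjoint sets of basis vectors. By Bessel's inequality,
$$\sum_{p,I}n^{|I|+1}\,\mathbb EY_{p,I}^2\le1.$$
By (12), $\langle f,h_S\rangle=\sum_{p,I}\gamma_{|I|}Y_{p,I}$. There are at most $s^{r+1}$ pairs with $|I|=r$, so Cauchy–Schwarz yields
$$\mathbb E\langle f,h_S\rangle^2\le\sum_{p,I}\frac{\gamma_{|I|}^2}{n^{|I|+1}}\le\frac4{s^2}\sum_{r\ge k}\Big(\frac{s^3}n\Big)^{r+1}\le\frac8{s^2}\Big(\frac{2s^5}d\Big)^{k+1}.$$
Summing over an orthonormal basis of $W$ and using (8), we obtain
$$\mathbb E\|\Pi h_S\|^2\le8s^{-2}(3s)^{-(k+1)}\le s^{-4}.$$
There is room in $[d]$ for $s$ disjoint families $G_1,\dots,G_s$. Applying the estimate to each family, we find disjoint blocks $S_1,\dots,S_s$ with
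$$\|\Pi h_{S_j}\|\le s^{-2}\qquad(1\le j\le s).\tag{13}$$

**(d) Training sets with equal summaries.** For minimization, call the sign $+$ *bad* and the sign $-$ *good*, and put $f_j=-h_{S_j}$. For maximization, reverse the names and put $f_j=h_{S_j}$. Define
$$w^0(i,z)=\begin{cases}\nu^{\rm bad}_{S_j\setminus i}(z)&\text{if }i\in S_j\text{ for some }j,\\\mathbf 1[z=(c,\dots,c)]&\text{if $i$ lies in no block.}\end{cases}$$
An index $i$ outside the blocks contributes $\alpha_i/c$ to the objective. Let $H=\sum_j|\Pi f_j|$, with absolute values taken pointwise, and set
$$w^j=(w^0+f_j\nu)+(H-\Pi f_j)\,\nu\qquad(1\le j\le s).\tag{14}$$

The first term is $w^0$ with block $S_j$ changed from bad to good. Both terms are nonnegative, so $w^j$ is a training set. Since $f_j-\Pi f_j\perp W$, its summary equals that of $w^0+H\nu$, which does not depend on $j$.

For any $f$ and $i$ we have $\mathbb E_\nu|f(i,\cdot)|\le\|f\|$. By (13), the second term of (14) therefore gives total weight at most $(s+1)/s^2\le2/s$ to the examples with a given numerator $e_i$. Each of these examples has value at most $\alpha_i$. So the second term adds between $0$ and $2/s$ to the objective at every $\alpha\in\Delta$.

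**(e) The ratio.** Write $F_j=F_{w^j}$. Every numerator $e_i$ has total weight at least 1, so $F_j\ge1/R$ on $\Delta$. Fix $\alpha\in\Delta$. As the blocks are disjoint, the average of $\alpha(S_j)$ over $j$ is at most $1/s$.

For minimization, (11) and $1/c=1\ge g^+$ give $F_j(\alpha)\ge(1-\alpha(S_j))(g^+-1/s)$. Using also (10) and $1/R\le g^\pm\le1$, we get
$$\frac1s\sum_jF_j(\alpha)\ge g^+-\frac2s\ge\Big(1-\frac{2R}s\Big)g^+,\qquad\min_\Delta F_j\le F_j(\alpha^{S_j})\le\Big(1+\frac{5R}s\Big)g^-.$$
By (9), the average ratio is at least
$$\frac{1-2R/s}{1+5R/s}\,C_k(R)>(1-7R/s)\,C_k(R).$$

For maximization, the good block contributes at most $\alpha(S_j)$. By (11) and $1/c=1/R\le g^-$, we have $F_j(\alpha)\le g^-+1/s+\alpha(S_j)+2/s$. Hence
$$\frac1s\sum_jF_j(\alpha)\le\Big(1+\frac{4R}s\Big)g^-,\qquad\max_\Delta F_j\ge F_j(\alpha^{S_j})\ge\Big(1-\frac Rs\Big)g^+.$$
By convexity of $1/t$, the average ratio is at least
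$$\frac{1-R/s}{1+4R/s}\,C_k(R)>(1-7R/s)\,C_k(R).$$

Finally, a decoder has the same output distribution on all $s$ training sets. Its expected ratio on at least one of them therefore meets the bound. ∎

Theorem 2 remains true under two natural restrictions.

*PSD kernels.* The proof treats $\phi(x(i,z))$ as an arbitrary function on $\Omega$, so we may modify the examples before running it. For minimization, use the numerator $e_i/2$, which only rescales the objective. For maximization, use the numerator $4ds\,e_i+2b(i,z)$. Each $w^j$ has total weight at most $2d$, so after division by $4ds$ the objective increases by at most $1/s$. The term $4R/s$ in (e) becomes $5R/s$, and the stated bound still holds. In both cases the kernels (1) are PSD.

*Unweighted training sets.* Suppose that $\phi$ takes rational values. The tuples $(w^1,\dots,w^s)$ of nonnegative functions on $\Omega$ with equal summaries form a rational polyhedral cone, in which rational points are dense. Near our tuple, the minimum over $\alpha$ of the average ratio is continuous, because $F_j\ge1/R$. The strict inequality thus holds at a rational tuple. Clearing a common denominator gives unweighted training sets.

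### 3.1. Relationship to subsampling

Theorem 2 concerns a feature map that is fixed in advance and must serve every training set. A summary chosen by looking at the data can do much better.

**Proposition 3.** *Let $d\ge2$ and let $s>7R$ be an integer. A data-dependent random summary of $O(s^3d^2\log d)$ numbers gives ratio at most $1+7R/s$ with probability at least $1-1/d$, for either problem.*

**Proof.** Put $A_i=\sum_xw(x)a_i$. For each $i$ with $A_i>0$, store $A_i$ and the denominators of $\lceil s^3\ln d\rceil$ independent examples, drawn with probabilities $w(x)a_i/A_i$. If $\mathbb E_i$ denotes expectation under this law, then
$$F_w(\alpha)=\sum_i\alpha_iA_i\,\mathbb E_i[1/b^T\alpha].$$
By Hoeffding's inequality, the sample means are within $1/s$ of these expectations for all $i$ and all $\alpha\in\Delta_s$, except with probability at most $2d^{s+1}d^{-2s}\le1/d$. The expectations are at least $1/R$, so $F_w$ is estimated on $\Delta_s$ with relative error at most $R/s$. By (7), optimizing the estimate on $\Delta_s$ gives ratio at most
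$$\frac{1+R/s}{1-R/s}\,(1+3R/s)\le1+7R/s.\qquad∎$$

## 4. Consequences

### 4.1. The best ratio for each size

**Corollary 4.** *Fix $R>1$. The following hold for minimization and for maximization as $d\to\infty$.*

1. *If $k\ge1$ is fixed and $\binom{d+k-1}{k}\le m=o(d^{k+1})$, the infimum of the ratios of additive learners of size $m$ tends to $C_k(R)$.*
2. *If $1<C<R$ is fixed, the least size of an additive learner with ratio at most $C$ is $\Theta(d^k)$, where*
$$k=\left\lceil\frac{\operatorname{artanh}C^{-1/2}}{\operatorname{artanh}R^{-1/2}}\right\rceil.$$

**Proof.** For the first statement, (8) holds for each fixed $s$ once $d$ is large. Combine Theorems 1 and 2 and let $s\to\infty$.

For the second, we have $k\ge2$ and $C_k(R)\le C<C_{k-1}(R)$. Theorem 1 gives the upper bound. Choose $s$ with $(1-7R/s)C_{k-1}(R)>C$. Theorem 2, applied with $k-1$, forces $m>(d/(6s^6))^k$ for large $d$. ∎

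**Table 1.** The limiting ratio $C_k(R)$, rounded.

| Summary size | $R=2$ | $R=4$ | $R=9$ | $R=100$ |
|---|---|---|---|---|
| $d\le m=o(d^2)$ | 2 | 4 | 9 | 100 |
| $\binom{d+1}2\le m=o(d^3)$ | 1.125 | 1.563 | 2.778 | 25.50 |
| $\binom{d+2}3\le m=o(d^4)$ | 1.020 | 1.160 | 1.653 | 11.71 |
| $\binom{d+3}4\le m=o(d^5)$ | 1.003 | 1.051 | 1.284 | 6.885 |

For $k=1$ the surrogate is linear, so ratio $R$ is achieved by selecting a single kernel. With $o(d^2)$ additive statistics, combining kernels therefore brings no asymptotic improvement in the worst case.

Theorem 2 also applies when $R$ grows with $d$. Fix an integer $p\ge1$ and suppose that $2\le R\le d^{1/7}$. Take $s=\lceil14R\rceil$ and $k=8p$. For large $d$ we have $d/(6s^6)\ge d^{1/8}$, so (8) holds with $m=d^p$. Since $\coth y\ge1/y$ and $\operatorname{artanh}R^{-1/2}\le2R^{-1/2}$, every additive learner of size $d^p$ has ratio at least $R/(512p^2)$. In this range, a polynomial number of statistics improves on the single-kernel guarantee by only a constant factor.

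### 4.2. The SDP model of Mukherjee et al.

For examples $(u_g,v_g)$, $1\le g\le N$, the matrix $Q$ of [2] is the symmetric part of
$$\sum_{g\ne h}\big(u_gv_h^T+u_hv_g^T-v_gv_h^T\big)=\Big(\sum_gy_g\Big)\Big(\sum_gv_g\Big)^T-\sum_gy_gv_g^T,\qquad y_g=2u_g-v_g.$$
Their algorithm minimizes $\operatorname{tr}(QZ)$ over PSD, entrywise nonnegative matrices $Z$ whose entries sum to 1. It returns $\alpha_l\propto\sqrt{Z_{ll}}$.

The right side shows that the method uses $O(d^2)$ additive statistics. By Corollary 4, no change to these statistics, to the relaxation or to the rounding can give an asymptotic ratio below
$$C_2(R)=\frac{(R+1)^2}{4R}$$
while the summary remains additive and of size $o(d^3)$. The StQP (6) attains this value. The original choice of $Q$ does not attain any finite value.

**Proposition 5.** *For every $R>1$ and $N\ge2$, there is a minimization instance with two PSD kernels and $N$ examples in $\mathcal X$ on which the SDP of [2] is exact and its rounded output has infinite ratio.*

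**Proof.** Take $N$ copies of $u=(0,(R-1)/2)$ and $v=(1,R)$. Then $v\ge2u$ and $2u-v=-\mathbf 1$, so
$$\operatorname{tr}(QZ)=-N(N-1)\sum_{l,l'}Z_{ll'}v_{l'}.$$
This is minimal exactly when the first column of $Z$ vanishes. By symmetry, the unique optimum is $Z=e_2e_2^T$. It has rank one, so the relaxation is exact, and it rounds to $e_2$. But $F(e_2)=N(R-1)/(2R)>0$, whereas $F(e_1)=0$. ∎

## Conclusions

For a fixed denominator range $R$ and many kernels, we have found the best ratio that fixed additive statistics can guarantee for NCuts-type kernel learning. Moments of degree $k$ give $C_k(R)$, and any fixed improvement requires $\Omega(d^{k+1})$ statistics. At the size used in [2], an explicit StQP is asymptotically optimal.

We have not optimized the constants in (8), and the lower bound does not settle the best ratio for a few dozen kernels. That regime remains open, as does the case where statistics are chosen adaptively over several passes.

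## References

1. J. Shi, J. Malik. Normalized cuts and image segmentation. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2000.
2. L. Mukherjee, V. Singh, J. Peng, C. Hinrichs. Learning kernels for variants of normalized cuts: convex relaxations and applications. *CVPR*, 2010, 3145–3152.
3. F. R. Bach, M. I. Jordan. Learning spectral clustering, with application to speech separation. *J. Mach. Learn. Res.*, 2006.
4. S. Schaible, J. Shi. Fractional programming: the sum-of-ratios case. *Optim. Methods Softw.*, 2003.
5. D. Depetrini, M. Locatelli. Approximation of linear fractional-multiplicative problems. *Math. Programming*, 2011.
6. S. Mittal, A. S. Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. *Math. Programming*, 2013.
7. R. Gribonval, G. Blanchard, N. Keriven, Y. Traonmilin. Compressive statistical learning with random feature moments. *Math. Stat. Learn.*, 2021.
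8. J. H. Huggins, R. P. Adams, T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*, 2017.
9. A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov, S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.
10. Y. Saad. *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.
11. I. M. Bomze, E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Global Optim.*, 2002.
12. E. de Klerk, M. Laurent, P. A. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoret. Comput. Sci.*, 2006.
13. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
14. Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
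15. A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
16. J. Nelson, H. L. Nguyen, D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra Appl.*, 2014.
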